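\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,microtype}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Ko}{\mathcal K}
\newcommand{\Kn}{\mathcal K_0}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\Qnorm}[1]{\lVert #1\rVert_{Q^{-1}}}
\newcommand{\T}{\mathsf T}
\newcommand{\ph}{\varphi}

\title{Input-to-State Stability of the Invariant-Prior Estimator:\\ A Short Proof via the Joseph Form}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The invariant-prior estimator is a Kalman filter for matrix regression that pulls its estimate and its covariance back to a fixed prior. For a positive definite prior covariance and a persistence factor $\rho\in(0,1)$, Lazar proved that its error is exponentially input-to-state stable for all regressor sequences, with explicit gains. That proof rests on a least squares energy identity and a time-varying Lyapunov function. In this paper we prove the same theorem, with the same constants, using neither. The Joseph form of the covariance update shows that the transition matrices of the error stay bounded even when the factor $\rho$ is taken out of them. The theorem is then read off from the solution formula of a linear system, and the filter covariance is never inverted. A short addition reduces two of the three gains by the factor $\sqrt{1-\rho^2}$, which makes the gain of the prior offset optimal over arbitrary regressor sequences.
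\end{abstract}

\section{Introduction}
An estimator inside a feedback loop cannot choose its data, so error bounds that hold for every regressor sequence are of particular value in adaptive control. A classical way to obtain them is leakage, which pulls the estimate toward a nominal value \citep{IoannouSun1996}. Back-to-the-prior forgetting \citep{VanVaerenbergh2012} pulls back the covariance as well. It has been used for online classification \citep{Titsias2024} and, under the name of an invariant prior, for data-driven predictive control \citep{Chiuso2026}. \citet{Lazar2026} applied it to matrix-valued Koopman models and called the resulting recursion the \emph{invariant-prior estimator} (IPE). The main result of that work, Theorem~6, is exponential input-to-state stability (ISS) of the estimation error, with explicit constants and no excitation condition.

The only earlier proof of this theorem that we know is the original one. It weights the error by the inverse covariance, as in \citep{DeystPrice1968}. The change of the weighted error over one step is found by completing squares in a least squares cost. The error is then split between two auxiliary systems, a different scalar inequality is iterated for each, and the outcome is converted back to the Frobenius norm. Another line of Kalman filter analysis works with the covariance itself \citep{AndersonMoore1981}. In particular, iterating the Joseph form of the covariance update \citep{BucyJoseph1968} turns a bound on the covariance into a bound on the transition matrices of the error, see, e.g., \citep[Lemma~3.3]{Gurumoorthy2017}. We show that this elementary device gives all the constants of the ISS theorem at once, provided that the persistence factor $\rho$ is first taken out of the transition matrices.

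Our contributions are: \emph{(i)}~a self-contained proof of \citep[Thm.~6]{Lazar2026}, under the same assumptions of a positive definite prior covariance and $\rho\in(0,1)$, which consists of one induction and two telescoping sums; \emph{(ii)}~as a by-product, smaller gains for the prior offset and the plant variation, the first of which is optimal over arbitrary regressor sequences. Lemma~\ref{lem:cov} and Theorem~\ref{thm:iss} contain the whole of \emph{(i)}.

\section{Preliminaries}\label{sec:prelim}
We write $\norm{\cdot}$ for the Euclidean and spectral norms, $\norm{\cdot}_F$ for the Frobenius norm and $\preceq$ for the semidefinite order. For $Q\succ0$, let $\Qnorm{M}=\norm{MQ^{-1/2}}_F$. For matrices $X$ and $N$ with the same number of columns,
\begin{equation}\label{eq:norm}
 NN^\T\preceq Q\quad\Longrightarrow\quad \norm{XN^\T}_F\le\norm{Q}^{1/2}\norm{X}_F,
\end{equation}
since $\norm{XN^\T}_F\le\norm{X}_F\norm{N}$ and $\norm{N}^2=\norm{NN^\T}$.

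\subsection{The invariant-prior estimator and its error}
Throughout, fix a prior mean $\Kn\in\R^{n\times p}$, a $p\times p$ prior covariance $Q\succ0$ and $\rho\in(0,1)$. The regressors $\ph_k\in\R^p$, the measurements $y_k\in\R^n$ and the scales $\sigma_k>0$, $k\ge1$, are arbitrary, and no stochastic model is assumed. This includes the setting of \citep{Lazar2026}, where $\ph_k$ is a Kronecker product of lifted states and inputs and $\sigma_k^2=\sigma^2(1+\norm{\ph_k}^2)$. We abbreviate the predicted covariance $P_{k|k-1}$ to $P_k$. Starting from $\Ko_{1|0}=\Kn$ and $P_1=Q$, the IPE alternates the measurement update
\begin{equation}\label{eq:meas}
\begin{aligned}
 S_k&=\sigma_k^2+\ph_k^\T P_k\ph_k, & L_k&=P_k\ph_k/S_k,\\
 \Ko_{k|k}&=\Ko_{k|k-1}+(y_k-\Ko_{k|k-1}\ph_k)L_k^\T,\qquad & P_{k|k}&=P_k-S_kL_kL_k^\T,
\end{aligned}
\end{equation}
and the time update
\begin{equation}\label{eq:time}
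 \Ko_{k+1|k}=\rho\Ko_{k|k}+(1-\rho)\Kn,\qquad P_{k+1}=\rho^2P_{k|k}+(1-\rho^2)Q .
\end{equation}

Any sequence of comparators $\Ko_k^\star\in\R^{n\times p}$ determines an error $E_k$, a residual $\xi_k$, a prior offset $B_k$ and a variation $D_{k+1}$ through
\[
 E_k=\Ko_k^\star-\Ko_{k|k-1},\qquad \xi_k=y_k-\Ko_k^\star\ph_k,\qquad B_k=\Ko_k^\star-\Kn,\qquad D_{k+1}=\Ko_{k+1}^\star-\Ko_k^\star .
\]
Put $F_k=I-L_k\ph_k^\T$ and $W_k=(1-\rho)B_k+D_{k+1}$. Since $y_k-\Ko_{k|k-1}\ph_k=E_k\ph_k+\xi_k$, the updates \eqref{eq:time} and \eqref{eq:meas} give the error system of \citep[Eq.~(10)]{Lazar2026},
\begin{equation}\label{eq:errsys}
 E_{k+1}=\rho(\Ko_k^\star-\Ko_{k|k})+W_k=\rho\bigl(E_kF_k^\T-\xi_kL_k^\T\bigr)+W_k .
\end{equation}

\section{Input-to-state stability via the Joseph form}\label{sec:main}
The covariance obeys an inequality with the same coefficients $F_k$ and $L_k$ as \eqref{eq:errsys}, but without the factor $\rho$.

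\begin{lemma}[Covariance inequalities]\label{lem:cov}
For every $k\ge1$,
\begin{equation}\label{eq:cov}
 (1-\rho^2)Q\preceq P_k\preceq Q,\qquad F_kP_kF_k^\T+\sigma_k^2L_kL_k^\T\preceq P_{k+1}.
\end{equation}
\end{lemma}
\begin{proof}
The first claim holds for $P_1=Q$. Assume it at time $k$, so that $S_k>0$. Expanding with $P_k\ph_k=S_kL_k$ gives the Joseph form
\begin{equation}\label{eq:joseph}
 F_kP_kF_k^\T+\sigma_k^2L_kL_k^\T=P_k-2S_kL_kL_k^\T+(\ph_k^\T P_k\ph_k+\sigma_k^2)L_kL_k^\T=P_{k|k}.
\end{equation}
By \eqref{eq:joseph} and \eqref{eq:meas}, $0\preceq P_{k|k}\preceq P_k\preceq Q$. Hence, \eqref{eq:time} gives $P_{k|k}\preceq P_{k+1}\preceq Q$ and $(1-\rho^2)Q\preceq P_{k+1}$. This proves the second claim at time $k$ and the first at time $k+1$.
\end{proof}

We use the following form of ISS \citep{JiangWang2001}, taken from \citep[Def.~5]{Lazar2026}.

\begin{definition}[Exponential ISS]\label{def:iss}
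Given $k>k_0\ge1$, put
\[
 \beta=\max_{k_0\le j<k}\Qnorm{B_j},\qquad d=\max_{k_0\le j<k}\Qnorm{D_{j+1}},\qquad \kappa=\max_{k_0\le j<k}\frac{\norm{\xi_j}}{\sigma_j}.
\]
We call \eqref{eq:errsys} exponentially ISS with constants $c\ge1$, $\nu\in[0,1)$ and $\gamma_B,\gamma_D,\gamma_\xi\ge0$ if
\begin{equation}\label{eq:issdef}
 \norm{E_k}_F\le c\,\nu^{k-k_0}\norm{E_{k_0}}_F+\gamma_B\,\beta+\gamma_D\,d+\gamma_\xi\,\kappa
\end{equation}
for all data $(\ph_j,y_j,\sigma_j)_{j\ge1}$, all comparators and all $k>k_0\ge1$.
\end{definition}

\begin{theorem}[ISS of the IPE; {\citealp[Thm.~6]{Lazar2026}}]\label{thm:iss}
Let $Q\succ0$, $\rho\in(0,1)$ and $\gamma=\bigl(\norm{Q}/(1-\rho^2)\bigr)^{1/2}$. Then \eqref{eq:errsys} is exponentially ISS with
\[
 \nu=\rho,\qquad c=\frac{\gamma}{\sqrt{\lambda_{\min}(Q)}},\qquad \gamma_B=\gamma,\qquad \gamma_D=\frac{\gamma}{1-\rho},\qquad \gamma_\xi=\rho\gamma .
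\]
\end{theorem}
\begin{proof}
Fix $k>k_0\ge1$. Set $\Phi_k=I$ and $\Phi_j=\Phi_{j+1}F_j$ for $k_0\le j<k$. For the same range of $j$, let $G$ be the matrix with columns $g_j=\sigma_j\Phi_{j+1}L_j$ and $\Xi$ the matrix with columns $\rho^{k-j}\xi_j/\sigma_j$. Multiplying \eqref{eq:errsys} at time $j$ on the right by $\rho^{k-1-j}\Phi_{j+1}^\T$ and summing gives the solution formula
\begin{equation}\label{eq:solution}
 E_k=\rho^{k-k_0}E_{k_0}\Phi_{k_0}^\T+\sum_{j=k_0}^{k-1}\rho^{k-1-j}W_j\Phi_{j+1}^\T-\Xi G^\T .
\end{equation}
Multiplying the second inequality of \eqref{eq:cov} at time $j$ by $\Phi_{j+1}$ on the left and $\Phi_{j+1}^\T$ on the right gives
\[
 \Phi_jP_j\Phi_j^\T+g_jg_j^\T\preceq\Phi_{j+1}P_{j+1}\Phi_{j+1}^\T .
\]
Thus the positive semidefinite matrices $\Phi_jP_j\Phi_j^\T$ increase by at least $g_jg_j^\T$ in each step, and the last of them is $P_k\preceq Q$. Hence, for $k_0\le j\le k$,
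\begin{equation}\label{eq:gram}
 (1-\rho^2)\Phi_jQ\Phi_j^\T\preceq\Phi_jP_j\Phi_j^\T\preceq P_k\preceq Q,\qquad GG^\T=\sum_{i=k_0}^{k-1}g_ig_i^\T\preceq P_k\preceq Q .
\end{equation}
By \eqref{eq:norm} with $N=\sqrt{1-\rho^2}\,\Phi_jQ^{1/2}$ and $X=MQ^{-1/2}$, every $M\in\R^{n\times p}$ satisfies $\norm{M\Phi_j^\T}_F\le\gamma\Qnorm{M}$. By \eqref{eq:norm} with $N=G$, and since $\norm{\Xi}_F^2\le\kappa^2\rho^2/(1-\rho^2)$, we have $\norm{\Xi G^\T}_F\le\rho\gamma\kappa$. So \eqref{eq:solution} yields
\[
 \norm{E_k}_F\le\gamma\rho^{k-k_0}\Qnorm{E_{k_0}}+\gamma\,\frac{(1-\rho)\beta+d}{1-\rho}+\rho\gamma\kappa ,
\]
and $\Qnorm{E_{k_0}}\le\norm{E_{k_0}}_F/\sqrt{\lambda_{\min}(Q)}$ completes the proof.
\end{proof}

The proof shows why no excitation is needed. Whatever the regressors are, \eqref{eq:gram} keeps $\Phi_j$ and $G$ bounded, and all the decay comes from the scalar powers of $\rho$ in \eqref{eq:solution}. As in \citep{Lazar2026}, the result concerns the estimation error and makes no claim about the state of a controlled plant.

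\begin{remark}[Relation with previous works]\label{rem:rel}
The bounds on $P_k$ and the observation $P_{k|k}\preceq P_{k+1}$, together with the induction that gives them, are from \citep[Lemma~3]{Lazar2026}. Lemma~\ref{lem:cov} reproves them with the classical identity \eqref{eq:joseph} in place of the information form of the filter. The bound on $\Phi_j$ is obtained as in \citep[Lemma~3.3]{Gurumoorthy2017}, which treats uniformly observable systems without process noise and discards the terms that correspond to $g_jg_j^\T$. Here these terms are kept, and they give $\gamma_\xi$. Separating an exponential factor from the filter dynamics is also an old idea, cf.\ \citep{Anderson1973}.

What we add is the observation that these tools suffice, so that the central step of the original proof, \citep[Lemma~4]{Lazar2026}, can be dropped. With it go the least squares cost and its minimum, the information form with the Sherman--Morrison formula, the reversal of the semidefinite order under inversion, and the time-varying norm. The two auxiliary systems and their scalar recursions are replaced by \eqref{eq:solution}.
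\end{remark}

\begin{remark}[The weighted bound]\label{rem:weighted}
The original proof passes through a bound on $V_k=\norm{E_kP_k^{-1/2}}_F$, which also follows from \eqref{eq:solution} and \eqref{eq:gram}. If $NN^\T\preceq P_k$, then $\norm{P_k^{-1/2}N}\le1$ and thus $\norm{XN^\T P_k^{-1/2}}_F\le\norm{X}_F$. Use this in place of \eqref{eq:norm}, with $N=\Phi_{k_0}P_{k_0}^{1/2}$ for the first term of \eqref{eq:solution} and the previous choices of $N$ for the others. The result is
\[
 V_k\le\rho^{k-k_0}V_{k_0}+\frac{1}{\sqrt{1-\rho^2}}\Bigl(\beta+\frac{d}{1-\rho}+\rho\kappa\Bigr),
\]
which is \citep[Eq.~(17)]{Lazar2026}.
\end{remark}

\begin{remark}[Further applicability]\label{rem:scope}
Theorem~\ref{thm:iss} holds with the same constants if \eqref{eq:time} uses, at time $k$, any factor $\rho_k\in[0,\rho]$. Indeed, Lemma~\ref{lem:cov} is unchanged because $1-\rho_k^2\ge1-\rho^2$, and so is \eqref{eq:gram}. In \eqref{eq:solution} and in $\Xi$, each power $\rho^{k-j}$ becomes $r_j=\rho_j\cdots\rho_{k-1}\le\rho^{k-j}$, with $r_k=1$, and $W_j$ becomes $(1-\rho_j)B_j+D_{j+1}$. The weights $r_{j+1}(1-\rho_j)=r_{j+1}-r_j$ of the offsets still sum to at most one. This covers factors that are learned online, as in \citep{Titsias2024,Chiuso2026}, provided that they are capped at some $\rho<1$.
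\end{remark}

\subsection{The optimal gain of the prior offset}\label{sec:sharp}
The proof of Theorem~\ref{thm:iss} treats the residuals as one block and the inputs $W_j$ one at a time. Treating the $W_j$ as a block too improves their gains.

\begin{proposition}[Improved gains]\label{prop:sharp}
Let $Q\succ0$ and $\rho\in(0,1)$. \emph{(i)}~The system \eqref{eq:errsys} is exponentially ISS with $\nu$, $c$ and $\gamma_\xi$ as in Theorem~\ref{thm:iss} and with $\gamma_B=\norm{Q}^{1/2}$, $\gamma_D=\norm{Q}^{1/2}/(1-\rho)$. \emph{(ii)}~Any constants that satisfy Definition~\ref{def:iss}, where the regressors range over all of $\R^p$, have $\gamma_B\ge\norm{Q}^{1/2}$.
\end{proposition}
\begin{proof}
\emph{(i)}~By \eqref{eq:time}, $P_{j+1}-\rho P_{j|j}-(1-\rho)Q=\rho(1-\rho)(Q-P_{j|j})\succeq0$. With \eqref{eq:joseph}, this gives $(1-\rho)Q\preceq P_{j+1}-\rho F_jP_jF_j^\T$. Hence, for $a_j=(1-\rho)\rho^{k-1-j}$,
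\[
 \sum_{j=k_0}^{k-1}a_j\Phi_{j+1}Q\Phi_{j+1}^\T\preceq\sum_{j=k_0}^{k-1}\bigl(\rho^{k-1-j}\Phi_{j+1}P_{j+1}\Phi_{j+1}^\T-\rho^{k-j}\Phi_jP_j\Phi_j^\T\bigr)\preceq P_k\preceq Q .
\]
Form $N$ by placing the blocks $\sqrt{a_j}\,\Phi_{j+1}Q^{1/2}$ side by side, and form $X$ in the same way from $\sqrt{a_j}\,W_jQ^{-1/2}/(1-\rho)$. Then $NN^\T\preceq Q$, the sum in \eqref{eq:solution} equals $XN^\T$, and $\sum_ja_j\le1$ gives $\norm{X}_F\le\beta+d/(1-\rho)$. Apply \eqref{eq:norm} to this sum and bound the other two terms of \eqref{eq:solution} as before.

\emph{(ii)}~Take unit vectors $u\in\R^n$ and $v\in\R^p$ with $Qv=\norm{Q}v$. Let $\Ko_k^\star=\Kn+uv^\T$, let every $\ph_k$ be orthogonal to $v$, for instance zero, and let $y_k=\Kn\ph_k$. The estimate stays at $\Kn$, so that $E_k=B_k=uv^\T$, $D_{k+1}=0$ and $\xi_k=0$. Then \eqref{eq:issdef} reads $1\le c\,\nu^{k-k_0}+\gamma_B\norm{Q}^{-1/2}$, and letting $k\to\infty$ gives the claim.
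\end{proof}

Thus the gain of the prior offset need not grow as $\rho$ approaches one. We make no optimality claim for the other constants.

\section{Conclusions}
For $Q\succ0$ and $\rho\in(0,1)$, we have derived the exponential ISS of the invariant-prior estimator, with the constants of \citep{Lazar2026}, from the Joseph form and the solution formula of the error system. The argument needs no Lyapunov function and no least squares interpretation of the filter. It also covers time-varying persistence factors bounded away from one, and one more telescoping sum gives, for fixed $\rho$, the optimal gain $\norm{Q}^{1/2}$ of the prior offset.

\end{document}
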